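# A Short Proof of the Inner Chance-Constrained Approximation for Stochastic Barrier Function Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathiesen, Romao, Calvert, Abate and Laurenti proved that, for a barrier with values in $[0,M]$, a chance constraint of level $1-\epsilon$ tightened by a margin $\nu\ge\epsilon M/(1-\epsilon)$ implies the expectation condition of a stochastic barrier function. We prove this theorem in full by taking the expectation of one pointwise inequality. A variant of that inequality shows that the least margin valid for all systems is $\epsilon M$. We also give a direct proof of the safety guarantee for which the theorem was designed. For known dynamics, i.i.d. noise, a fixed initial set and at least as many samples as time steps, the guarantee follows from a telescoping sum and independence. This proof uses no martingale inequality, scenario theory or convexity, and its confidence does not depend on the number of barrier parameters.

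## I. Introduction

A stochastic barrier function (SBF) bounds the probability that a noisy system leaves a safe set within $T$ steps. Its defining condition involves an expectation, which cannot be evaluated when the noise is known only through samples. The main theorem of Mathiesen et al. [1] replaces this condition by a tightened chance constraint. Combining it with scenario theory [3] and a martingale inequality [4], they obtain a safety guarantee from $N$ noise samples. Here we ask: *how little is needed to prove these results?*

For the main theorem, one inequality is enough. Let $g\le M$ be the next value of the barrier, let $h\ge0$ be the desired bound on its mean, and let $E=\{g+\nu\le h\}$ have probability at least $1-\epsilon$. Then

$$M+h-g\ \ge\ (M+\nu)\mathbf 1_E .$$

The hypothesis on $\nu$ says exactly that $(M+\nu)(1-\epsilon)\ge M$, so taking expectations gives $\mathbb E[g]\le h$.

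Our contributions are:

- This proof of [1, Theorem 1], which also covers its abstract version [1, Theorem 3].
- The least margin, $\epsilon M$, for which Theorem 1 holds for all systems.
- An elementary proof of the safety guarantee [1, Corollary 1] when $N\ge T$, with a confidence that is independent of the barrier class. This range includes every non-trivial case with confidence at least $1/2$. For $N<T$ we still rely on scenario theory and its assumptions.

Sections II–IV fix the setting, and Section V states the results. Section VI shows by examples where they are sharp. All proofs are in Section VIII.

*Related works.* SBFs originate in [4], [5]. We know of two proofs of the inner approximation, in [1, Section VIII] and [2, Lemma 1], and they take the same steps. They split the expectation over $E$ and its complement, bound each integral, discard the factor $\mathbb P\{E\}$ multiplying $h$, and estimate the two remaining probabilities. That argument is already elementary. Ours shortens it by recognising the theorem as Markov's inequality for $M+h-g$. Subtracting a variable from its upper bound is the standard reverse Markov device [6, Lemma B.1]. Mestres et al. [7, Proposition 2] apply Markov's inequality to barriers in the opposite direction, from an expectation condition to a chance constraint.

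For the safety guarantee, the closest work besides [1], [2] is that of Wu et al. [8]. They point out that the method of [1] resembles a robust barrier imposed on the samples. Their Theorem 2 obtains a bound of the form $(1-\epsilon)^T$ from scenario theory, for linearly parameterised barriers and with a sample size that grows with the number of parameters. Part (b) of our Corollary 1 follows their reasoning.

The ingredients of our direct proof are also known. Telescoping is the usual argument for deterministic finite-horizon barriers, as in [9]. Bounding the probability that independent trials all succeed is classical in randomised robustness analysis [10], and cutting a sample into disjoint blocks appears in Hoeffding's treatment of U-statistics [11]. To our knowledge, they have not previously been combined to remove the dependence on the barrier class from the guarantee of [1].

### A. Notation

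The indicator of a set $A$ is $\mathbf 1_A$, and $|\theta|$ is the number of entries of a vector $\theta$. The data $D=(w_1,\dots,w_N)$, with $N\ge1$, are independent copies of a random vector $\eta\in\mathbb R^n$. A statement holds *with confidence $1-\beta$* if the data for which it fails lie in an event of probability at most $\beta$.

## II. Preliminaries

We recall the scenario bound in the form used in [1]. It is needed only for Corollary 1(b). Given sets $\mathcal Z_w\subseteq\mathbb R^d$, consider minimising a linear function over $\bigcap_{i=1}^N\mathcal Z_{w_i}$.

**Assumption 1.** Each $\mathcal Z_w$ is closed and convex, and $\{w:z\in\mathcal Z_w\}$ is measurable for each $z$. Almost surely, the feasible set has non-empty interior and there is a unique minimiser $z^\star$.

**Proposition 1** ([3]). *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and put*

$$\beta=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{1}$$

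*With confidence $1-\beta$, the set $\{w:z^\star\in\mathcal Z_w\}$ has probability at least $1-\epsilon$ under the law of $\eta$.*

## III. Problem statement

### A. Stochastic systems

We study

$$\mathbf x(k+1)=f(\mathbf x(k))+\eta(k),\qquad \mathbf x(0)\in X_0,\tag{2}$$

where $f$ is a known Borel map and the $\eta(k)$ are independent copies of $\eta$, whose law is unknown. This includes the piece-wise affine systems of [1].

### B. Time-bounded probabilistic safety

Fix an integer $T\ge1$, a Borel safe set $\mathcal S\subseteq\mathbb R^n$ and a non-empty initial set $X_0\subseteq\mathcal S$. A trajectory is *safe* if it lies in $\mathcal S$ at times $0,\dots,T$. Write $\zeta_x$ for the probability that the trajectory from $x$ is safe. The quantity to be bounded from below is

$$\zeta(\mathcal S,T)=\inf_{x\in X_0}\zeta_x .$$

As in [2], the unsafe set is $\mathcal U=\mathbb R^n\setminus\mathcal S$, so that every exit from $\mathcal S$ lands in $\mathcal U$. Theorem 1 and its proof hold for any other choice of $\mathcal U$, including $X\setminus\mathcal S$ for a state space $X\subseteq\mathbb R^n$.

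The system, these sets, the horizon and the constants $\epsilon,M,\nu$ below are all fixed before the data are drawn.

## IV. Stochastic barrier functions

Let $B(\cdot,\theta)$ be a family of Borel functions on $\mathbb R^n$, with arbitrary dependence on $\theta$.

**Definition 1.** A non-negative $B(\cdot,\theta)$ is an *SBF* with constants $\gamma,c\ge0$ if

$$B(\cdot,\theta)\le\gamma\ \text{ on }X_0,\qquad B(\cdot,\theta)\ge1\ \text{ on }\mathcal U,\tag{3}$$

$$\mathbb E\,[B(f(x)+\eta,\theta)]\le B(x,\theta)+c\quad\text{for all }x\in\mathcal S.\tag{4}$$

An SBF certifies $\zeta(\mathcal S,T)\ge1-(\gamma+cT)$ [4]. We do not use this fact, but it explains the objective of the barrier program in the variables $z=(c,\gamma,\theta)$:

$$\min_{\gamma,c\ge0,\ \theta}\ \gamma+cT\quad\text{s.t.}\quad B(\cdot,\theta)\ge0,\ \ (3),\ \ (4).\tag{BP}$$

## V. Data-driven stochastic barrier function design

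### A. The inner approximation

For a margin $\nu\ge0$, put

$$g(x,z,w)=B(f(x)+w,\theta),\qquad h(x,z)=B(x,\theta)+c,$$

and let $E(x,z)$ be the event $\{g(x,z,\eta)+\nu\le h(x,z)\}$.

**Theorem 1** ([1, Theorem 1]). *Let $\epsilon\in(0,1)$, $M\ge1$ and $\nu\ge\epsilon M/(1-\epsilon)$. Every feasible point of*

$$\begin{aligned}\min_{\gamma,c\ge0,\ \theta}\quad&\gamma+cT\\ \text{s.t.}\quad&0\le B(\cdot,\theta)\le M\ \text{ on }\mathbb R^n,\quad(3),\\ &\mathbb P\{E(x,z)\}\ge1-\epsilon\quad\text{for all }x\in\mathcal S\end{aligned}\tag{CCBP}$$

*is feasible for (BP).*

The proof is in Section VIII-A. The statement in [1] also assumes that $B$ is convex in $\theta$, which is not needed. The same method determines the least margin.

**Proposition 2.** *Theorem 1 remains true under the weaker hypothesis $\nu\ge\epsilon M$. For each $\nu\in[0,\epsilon M)$, its conclusion fails for some system and barrier.*

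### B. Safety from samples

The noise values that satisfy the tightened condition at every safe state form the set

$$W(z)=\{w\in\mathbb R^n:\ g(x,z,w)+\nu\le h(x,z)\ \text{ for all }x\in\mathcal S\}.$$

In this notation, the scenario program of [1] is

$$\begin{aligned}\min_{\gamma,c\ge0,\ \theta}\quad&\gamma+cT\\ \text{s.t.}\quad&0\le B(\cdot,\theta)\le M\ \text{ on }\mathbb R^n,\quad(3),\\ &w_1,\dots,w_N\in W(z).\end{aligned}\tag{SBP}$$

Call a feasible point of (SBP) *informative* if $\gamma+cT<1$. For any other point, the bound $\zeta(\mathcal S,T)\ge1-(\gamma+cT)$ is trivial.

**Theorem 2.** *Let $0<\nu T<1$ and $N\ge T$. With confidence $1-(1-\nu T)^{\lfloor N/T\rfloor}$, every informative point of (SBP) satisfies*

$$\zeta(\mathcal S,T)\ \ge\ 1-\nu T\ \ge\ 1-(\gamma+cT).\tag{5}$$

The guarantee of [1] follows, with its original confidence level.

**Corollary 1** (cf. [1, Corollary 1]). *Take $\epsilon,M,\nu$ as in Theorem 1, and define $\beta$ by (1) with $d=|\theta|+2$. Suppose that one of the following holds:*

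*(a) $N\ge T$ or $\beta\le1/2$;*

*(b) (SBP) satisfies Assumption 1, where $\mathcal Z_w$ is its feasible set for the single sample $w$.*

*Then, with confidence $1-\beta$, every optimal solution $(c^\star,\gamma^\star,\theta^\star)$ of (SBP) satisfies $\zeta(\mathcal S,T)\ge1-(\gamma^\star+c^\star T)$.*

Case (b) is the setting of [1]. Case (a) requires neither convexity nor uniqueness.

**Remark 1.** In Theorem 2, confidence $1-\delta$ is reached with

$$N=T\left\lceil\frac{\ln(1/\delta)}{\nu T}\right\rceil$$

samples, however rich the barrier class is. The theorem certifies only the safety bound. It does not assert that the computed barrier satisfies (4). Under Assumption 1, that further conclusion comes from Theorem 1 and Proposition 1, as in [1], [2].

## VI. Examples

*The margin.* Let $n=1$, $f=0$, $X_0=\{0\}$ and $\mathcal S=[-\frac12,\frac12]$. Let $\eta$ equal $1$ with probability $q$ and $0$ otherwise. Take $B=M\mathbf 1_{\mathcal U}$, $\gamma=0$ and $c=\nu$. For every $x\in\mathcal S$ we have $E(x,z)=\{\eta=0\}$, so this point is feasible for (CCBP) when $q=\epsilon$. Condition (4) then reads $\epsilon M\le\nu$.

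*The confidence.* In the same example, $\zeta(\mathcal S,T)=(1-q)^T$. The point has objective $\nu T$ and is feasible for (SBP) when all samples vanish, which has probability $(1-q)^N$. Suppose $0<\nu T<1$, and let $(1-q)^T$ increase to $1-\nu T$. The probability that the point is feasible and gives a false bound tends to $(1-\nu T)^{N/T}$. Thus Theorem 2 is sharp whenever $T$ divides $N$.

*Fewer samples than steps.* Let $N<T=n$ and $0<\nu T<1$. Take

$$f(x_1,\dots,x_T)=(0,x_1,\dots,x_{T-1}),\qquad\eta=(\xi,0,\dots,0),$$

with $\xi$ uniform on $[1,2]$ and $X_0=\{0\}$. Let $\mathcal U$ consist of the vectors whose entries are non-zero and pairwise distinct. Then $\zeta(\mathcal S,T)=0$.

Let $A$ consist of $0$ and the $N$ sampled values of $\xi$. The product set $A^T$ contains $X_0$, misses $\mathcal U$, and is preserved by every sampled transition. Hence $B=1-\mathbf 1_{A^T}$, $\gamma=0$, $c=\nu$ is always informative and always gives a false bound. Some restriction on the barrier class is therefore necessary when $N<T$.

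*Sample sizes.* Take $T=10$, $M=1$, $\nu=5\cdot10^{-4}$ and confidence $1-10^{-9}$. By Remark 1, $41{,}450$ samples suffice for any barrier class. For comparison, the largest barrier in [1] has 126 affine pieces in two dimensions, so $d=380$. This margin allows $\epsilon\le1/2001$ in Theorem 1. Since (1) gives $1-\beta\le N\epsilon/d$ (see Section VIII-D), that bound requires more than $760{,}000$ samples.

## VII. Conclusions

The inner approximation theorem of [1] follows by integrating one pointwise inequality, and its least margin is $\epsilon M$. When $N\ge T$, the associated safety guarantee can be proved directly by reading the noise samples as independent trajectories from one fixed initial state. Both arguments concern the programs of [1] as they stand, so no change to the way they are solved is required.

## VIII. Technical proofs

### A. Proof for Theorem 1

Let $z$ be feasible for (CCBP). Only (4) needs to be checked. Fix $x\in\mathcal S$, and abbreviate $g=g(x,z,\eta)$, $h=h(x,z)$ and $E=E(x,z)$. Then

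$$M+h-g\ \ge\ (M+\nu)\mathbf 1_E.\tag{6}$$

On $E$ this is the definition of $E$, and off $E$ it holds because $g\le M$ and $h\ge0$. Taking expectations,

$$M+h-\mathbb E[g]\ \ge\ (M+\nu)(1-\epsilon)\ \ge\ M.$$

Thus $\mathbb E[g]\le h$, which is (4). ∎

The argument applies unchanged to any $M>0$, any integrable $g\le M$ and any $h\ge0$. It therefore also proves [1, Theorem 3].

### B. Proof for Proposition 2

Keep the notation above. Since $E$ is non-empty and $g\ge0$, we have $h\ge\nu$. Hence (6) holds with $M-\nu$ in place of $M$:

$$M-\nu+h-g\ \ge\ M\mathbf 1_E.$$

Taking expectations gives $h-\mathbb E[g]\ge\nu-\epsilon M$, which proves the first claim. The first example of Section VI proves the second. ∎

### C. Proof for Theorem 2

The barrier enters only through a deterministic fact, valid for all $N\ge1$ and $\nu\ge0$.

**Lemma 1.** *Let $z$ be informative. Then every trajectory that starts in $X_0$ and is driven by $T$ noise values from $W(z)$ is safe. Moreover, $\nu T\le\gamma+cT$.*

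*Proof.* Let $x_0,\dots,x_T$ be such a trajectory. One exists because $X_0\neq\emptyset$ and $w_1\in W(z)$. We show by induction that

$$x_k\in\mathcal S\quad\text{and}\quad B(x_k,\theta)\le\gamma+k(c-\nu).\tag{7}$$

This holds for $k=0$. If it holds for some $k<T$, the definition of $W(z)$ gives

$$B(x_{k+1},\theta)\le\gamma+(k+1)(c-\nu)\le\gamma+cT<1,$$

so $x_{k+1}\in\mathcal S$ by (3). Finally, (7) at $k=T$ and $B\ge0$ give $\nu T\le\gamma+cT$. ∎

The lemma gives the second inequality in (5). The first does not involve the data, so if it is true there is nothing more to prove. Suppose it is false, and fix $x\in X_0$ with $\zeta_x<1-\nu T$. This choice depends on the law of the noise but not on the data. It remains to bound the probability that an informative point exists.

Cut the data into $m=\lfloor N/T\rfloor$ disjoint blocks of length $T$, ignoring any remainder. Run (2) from $x$ once with each block. The resulting trajectories are independent, and each is safe with probability $\zeta_x$. If an informative point exists, then all of them are safe by Lemma 1. That event has probability $\zeta_x^m\le(1-\nu T)^m$. ∎

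### D. Proof for Corollary 1

Only informative points matter, so by Lemma 1 we may assume $\nu T<1$. Put $a=\epsilon/(1-\epsilon)$, so that $\epsilon\le a\le\nu$ and $1+a=(1-\epsilon)^{-1}$.

*(a)* The number $1-\beta$ is the probability that a binomial variable of mean $N\epsilon$ is at least $d\ge2$. Hence $1-\beta\le N\epsilon/d$ by Markov's inequality. If $N<T$, this is less than $1/2$. Both alternatives in (a) therefore give $N\ge T$, and Theorem 2 applies.

It remains to compare the two confidence levels. Write $N=mT+r$ with $m\ge1$ and $0\le r<T$. Then $ra<1$ and $2r\le N$. Since $e^t\le1+2t$ on $[0,1]$,

$$(1+a)^r\le e^{ra}\le1+Na.$$

Bernoulli's inequality gives $1-\nu T\le(1-\epsilon)^T$, and so

$$(1-\nu T)^m\le(1-\epsilon)^N(1+a)^r\le(1-\epsilon)^N(1+Na)\le\beta.$$

The last step holds because $(1-\epsilon)^N(1+Na)$ is the sum of the terms $i=0,1$ in (1).

*(b)* By Proposition 1, with confidence $1-\beta$ the set $W(z^\star)$ has probability at least $1-\epsilon$. In that case, $T$ fresh noise values all lie in it with probability at least $(1-\epsilon)^T$. If $z^\star$ is informative, Lemma 1 then gives

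$$\zeta(\mathcal S,T)\ge(1-\epsilon)^T\ge1-\nu T\ge1-(\gamma^\star+c^\star T).\qquad∎$$
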